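# Gradient Flow Provably Favors Small Representations: The Width Needed to Learn Group Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer network is trained on the multiplication table of a finite group $G$, the small-logit gradient flow sends each neuron to one irreducible representation. We estimate how likely each representation is to be chosen, and what this costs in width. For every finite group, a representation of real dimension $n$ is chosen with probability $\exp(-nu+O(n(1+\sqrt u)))$, where $u$ is computed from $n$ and the list of dimensions alone. This yields a formula for the width at which two-stage training reaches perfect accuracy. That width is $|G|^{o(1)}$ for symmetric groups and $\tilde O(\sqrt{|G|})$ for simple groups. It is $p^{(1+o(1))p}$ for the Heisenberg group of order $p^3$, and $\exp(\Theta(\sqrt{|G|}\log|G|))$ in the worst case. For metabelian groups we characterize when polynomial width suffices. The lower bounds persist under the exact cross-entropy loss at small output scale. Finally, we show that repeating the training in at most $\log_2|G|$ rounds, with a simple pruning rule, learns every finite group with $\tilde O(\sqrt{|G|})$ neurons.

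## 1 Introduction

A theory of feature learning should describe the features that a neuron can converge to, and it should say how often each of them occurs. The second task decides the cost of learning. A feature that is needed, but is found with probability $\varepsilon$, requires about $1/\varepsilon$ neurons.

Both tasks can be posed exactly for group composition, where a network receives $g,h\in G$ and must output $gh$. He et al. (2026b) carried out the first for two-layer quadratic networks: under their small-logit gradient flow, each neuron converges to a single irreducible representation (irrep). They found the law of the selected irrep for Abelian groups with no nontrivial self-conjugate character, and listed the remaining cases as open. For non-Abelian groups, their guarantee assumes that the infinite-width predictor is accurate, and the required width depends on its unknown margin.

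The evidence on the second task points in both directions. Small irreps attain higher energy, and Marchetti et al. (2026) predict on this basis that they are learned first. He et al. (2026b) observe the opposite preference on $S_4$, and attribute it to the larger initial mass of large irreps. The answer matters because a neuron cannot distinguish two labels that differ by an element of the kernel of its irrep. We therefore ask:

> *How likely is a neuron to select a given irrep of an arbitrary finite group, and how many neurons does training need as a result?*

**Main Contributions.** Let $N=|G|$, and let $n_\rho$ be the dimension of the real irrep $\rho$. Our answers are expressed through
$$
\zeta(u)=\sum_{\rho\text{ nontrivial}}e^{-n_\rho u},\qquad u_G(n)=\min\{u\ge0:\zeta(u)\le n\}.\tag{1}
$$
Let $D$ be the least integer such that the real irreps of dimension at most $D$ have trivial common kernel.

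**Informal Theorem** (Theorems 4.2, 4.3 and 5.1). *For every finite group:*

1. *(Selection.) A neuron selects $\rho$ with probability about $\exp(-n_\rho\,u_G(n_\rho))$.*
2. *(Width.) The width that is necessary and sufficient for two-stage training is about $\exp(D\,u_G(D))$. This can be as large as $\exp(\Theta(\sqrt N\log N))$.*
3. *(Rounds.) If fresh neurons are trained against the remaining errors in at most $\log_2N$ rounds, then $\tilde O(\sqrt N)$ neurons suffice.*

The resulting order of difficulty is not the algebraic one. Symmetric groups need subpolynomial width, while the worst case is attained by nilpotent groups of class two. The obstacle is a large supply of small irreps that together fail to separate the elements of $G$.

The proof views the Fourier blocks of a neuron as solutions of a matrix ODE. The block that blows up first is selected. We determine the tail of the inverse blow-up time up to a shift that does not depend on the dimension, and this uniformity gives a statement for all groups.

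### 1.1 Related Work

**Learning Group Operations.** Irreps were identified in trained networks by Nanda et al. (2023), Chughtai et al. (2023) and Wu et al. (2025). He et al. (2026a) describe the lottery among frequencies in modular addition, and He et al. (2026b) supply the model and the convergence theorem that we build on. Morwani et al. (2024) characterize maximum-margin networks. Marchetti et al. (2026) use the alternating framework of Kunin et al. (2025), and derive their ordering of irreps from global maximizers of a utility. Our bias comes from the sizes of the basins of attraction.

**Width.** Explicit constructions from all irreps, such as that of Kunin et al. (2026), use on the order of $\sum_\rho d_\rho^3\ge N$ neurons, where the $d_\rho$ are the complex degrees. They meet a stricter requirement than correct classification. For cyclic groups, McCracken et al. (2025) show in a model of the logits that logarithmically many random frequencies classify correctly. We know of no earlier explicit width bound for gradient training to perfect accuracy on arbitrary finite groups.

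**Blow-Up Times and Random Matrices.** Yarotsky et al. (2026) use blow-up times as clocks for tensor gradient flow with scalar sectors, and compute their tail in the complex scalar case. Our blocks are matrices of unequal and unbounded sizes. Bandeira et al. (2022) decompose a Gaussian function on a group into independent Gaussian matrices, and bound its convolution norm by a sum resembling (1). The conserved quantities we use are analogues of the balancedness laws for deep linear networks (Arora et al., 2018).

### 1.2 Summary of Notation

Throughout, $N=|G|\ge2$, $e$ is the identity and $G'$ is the commutator subgroup. The letters $c,C$ and the symbols $O(\cdot)$, $\lesssim$, $\asymp$ involve only absolute constants, and $\tilde O$ hides powers of $\log N$. For matrices, $\|\cdot\|$ is the operator norm and $^*$ is the adjoint. The letter $p$ denotes a prime.

## 2 Two-Stage Training for Group Composition

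We use the setting of He et al. (2026b).

**Network Architecture.** Neuron $m$ has a scale $a_m$ and weights $\Theta_m=(x_m,y_m,z_m)$, three unit vectors in $\mathbb R^G$. The logit of label $k$ on input $(g,h)$ is
$$
f(g,h)_k=\frac1M\sum_{m=1}^Ma_m\,z_m(k)\,\big(x_m(g)+y_m(h)\big)^2 .
$$

**Loss Function.** The cross-entropy risk on the full table and its linearization at zero logits are, up to a constant,
$$
\mathscr R=\sum_{g,h}\Big[-f(g,h)_{gh}+\log\sum_ke^{f(g,h)_k}\Big],\qquad
\mathscr R_{\sf ap}=\sum_{g,h}\Big[-f(g,h)_{gh}+\frac1N\sum_kf(g,h)_k\Big].
$$

**Training Algorithm.** All weight vectors start independent and uniform on the unit sphere. Stage I fixes $a_m=a>0$ and runs projected gradient flow on the weights until convergence. As in He et al. (2026b), the flow is that of $\mathscr R_{\sf ap}$, except in Proposition 4.5. Stage II trains only the scales.

**Critical Width.** A network has *perfect accuracy* if $f(g,h)_{gh}>f(g,h)_k$ whenever $k\ne gh$. Increasing a common scale then drives $\mathscr R$ to zero. Let $W(G)$ be the least $M$ for which the network after Stage I, with equal scales, has perfect accuracy with probability at least $1/2$. Every width above our upper bounds succeeds. Our lower bounds hold even if Stage II may choose the scales arbitrarily.

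## 3 Warmup: Abelian Groups with Self-Conjugate Characters

The mechanism is already visible for Abelian groups, and we first describe it informally. A self-conjugate character has a real Fourier coefficient, while any other character has a complex one. At initialization the two have the same variance. However, a large real Gaussian is much more likely than a large complex one: on a common scale $u$, the tails are $e^{-u}$ and $e^{-2u}$. The winner is an extreme value among many competitors, so it is the tails that count. The precise statement follows from our general results.

**Corollary 3.1.** *Let $G$ be Abelian with $t<N$ solutions of $g^2=e$. As $N\to\infty$, each nontrivial real character is selected with probability $N^{o(1)}/\max(t,\sqrt N)$, and each conjugate pair with probability $N^{o(1)}/\max(t^2,N)$. Moreover,*
$$
W(G)=N^{o(1)}\max(1,t^2/N).
$$

For addition modulo an even number $N$, parity is thus about $\sqrt N$ times as likely as any other frequency. For $\mathbb Z_2^k\times\mathbb Z_3$, almost no neuron sees the last coordinate, and the critical width is $N^{1+o(1)}$.

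## 4 Main Results for General Groups

### 4.1 Background: Real Harmonic Analysis

Since the weights are real, we work with irreducible orthogonal representations over $\mathbb R$ (Serre, 1977, Chapters 12–13). From now on "irrep" has this meaning, and $\mathcal I$ is the set of nontrivial irreps. A complex irrep of degree $d$ gives $n_\rho=d$ if it is of real type. A conjugate pair of complex irreps, or a complex irrep of quaternionic type, gives $n_\rho=2d$.

Each $\rho$ acts by unitary $r\times r$ matrices over some $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, with $n_\rho=r\dim_{\mathbb R}\mathbb K$. The Fourier transform $\hat x[\rho]=\sum_gx(g)\rho(g)$ is an isomorphism from the convolution algebra $\mathbb R^G$ onto the direct sum of these matrix algebras. Plancherel's formula reads
$$
\langle x,y\rangle=\frac1N\sum_\rho n_\rho\operatorname{Re}\operatorname{tr}\big(\hat x[\rho]^*\hat y[\rho]\big),\tag{2}
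$$
where the sum includes the trivial irrep. Counting dimensions gives $n_{\max}:=\max_\rho n_\rho\le2\sqrt N$.

### 4.2 Stage I: The Selection Law

Under $\mathscr R_{\sf ap}$ the neurons evolve independently. We first record the law of a neuron given its irrep.

**Proposition 4.1.** *Almost surely, a neuron converges and its limit is supported on a single irrep $\check\rho\in\mathcal I$. Given $\check\rho=\rho$, the limit has the law of*
$$
\big(x(g),\,y(h),\,z(k)\big)=\sqrt{n_\rho/N}\,\big(\langle v_1,\rho(g)v_2\rangle,\ \langle v_2,\rho(h)v_3\rangle,\ \langle v_1,\rho(k)v_3\rangle\big),\tag{3}
$$
*where $v_1,v_2,v_3$ are independent uniform unit vectors in $\mathbb R^{n_\rho}$.*

Convergence to one irrep with aligned rank-one coefficients is the main theorem of He et al. (2026b). We give a proof in Appendix A because we need it for a family of risks. Rank one must be understood over $\mathbb K$: for quaternionic irreps the complex Fourier coefficients have rank two.

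It remains to find $\pi_\rho=\mathbb P(\check\rho=\rho)$.

**Theorem 4.2** (Selection Law). *Let $G$ be any finite group, let $1\le n\le n_{\max}$, and put $u=u_G(n)$.*

*(i) If $\rho\in\mathcal I$ and $n_\rho\le n$, then $\log\pi_\rho\ge-nu-Cn(1+\sqrt u)$.*

*(ii) If $\rho\in\mathcal I$ and $n_\rho\ge n$, then $\log\pi_\rho\le-nu+Cn(1+\sqrt u)$.*

*(iii) $\mathbb P(n_{\check\rho}\ge n)\le C\big(Ne^{-n}+e^{-c|G/G'|}\big)$.*

*In particular, uniformly over all $G$ and $\rho\in\mathcal I$,*
$$
\frac1{n_\rho}\log\frac1{\pi_\rho}=u_G(n_\rho)+O\Big(1+\sqrt{u_G(n_\rho)}\Big).
$$

The proof is in Appendix B.

- **Discussion of (i) and (ii): Exponential Bias.** The formula gives the leading term of $\log\pi_\rho$ whenever $u_G(n_\rho)\to\infty$. A large block does start with more total mass. Its growth, however, is controlled by its operator norm, which stays bounded and concentrates as the dimension grows. Small blocks win because they fluctuate more.
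- **Discussion of (iii): Typical Dimension.** If $|G/G'|\to\infty$, however slowly, then the selected dimension is at most $2\log N$ with probability tending to one.

The constants are large, and the theorem makes no prediction about groups as small as $S_4$.

### 4.3 Stage II: The Width Needed for Perfect Accuracy

For $b\ne e$, let $q(b)=\mathbb P(b\notin\ker\check\rho)$ be the probability that a neuron detects $b$, and let $q_*=\min_{b\ne e}q(b)$. Note that
$$
D=\max_{b\ne e}\ \min\{n_\rho:b\notin\ker\rho\}.
$$

**Theorem 4.3** (Critical Width). *Let $G$ be any finite group and put $u=u_G(D)$.*

*(i) $\dfrac1{2q_*}\le W(G)\le\dfrac{Cn_{\max}\log^6N}{q_*}$.*

*(ii) $\log W(G)=Du+O\big(D(1+\sqrt u)+\log N\big)$.*

*(iii) $\log W(G)\lesssim D(1+u)+\log\log(3N)$.*

*(iv) If $|G/G'|\ge D/4$, which holds for every metabelian group, then*
$$
\log\big(N\,W(G)\big)\asymp D(1+u)+\log N .
$$
*A family of such groups has polynomial critical width if and only if $D(1+u)/\log N$ is bounded.*

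**Corollary 4.4.** *The critical width satisfies the following bounds as $N\to\infty$.*

| Group | Critical width $W(G)$ |
|---|---|
| $\mathbb Z_p$ | $O(\log^6p)$ |
| Symmetric group $S_d$ | $e^{O(d)}=N^{o(1)}$ |
| Any simple group | $O(\sqrt N\log^6N)$ |
| Frobenius group $C_p\rtimes C_k$ | polynomial in $N$ if and only if $k/\log p$ is bounded |
| Affine group $C_p\rtimes C_{p-1}$, and $\mathrm{GL}_2(\mathbb F_p)$ | $e^{\Theta(p)}$ |
| Heisenberg group of order $p^3$ | $p^{(1+o(1))p}$ |
| Extraspecial group $2_-^{1+2k}$ | $\exp\big((2^{-1/2}+o(1))\sqrt N\log N\big)$ |
| Every finite group | at most $\exp\big((1+o(1))\sqrt N\log N\big)$ |

The Frobenius family contains the group $C_7\rtimes C_3$ on which He et al. (2026b) test their theory. Below the lower bound in (i), the network learns only a quotient of $G$. This failure is not caused by linearizing the loss.

**Proposition 4.5** (Exact Loss). *Let $b\ne e$ have normal closure $K$. With probability at least $1-Mq(b)$ over the initialization, there is $a_0>0$ with the following property. For every $a\in(0,a_0)$, at every limit point of the Stage I flow of the exact risk $\mathscr R$, all weight vectors are constant on the cosets of $K$. For any choice of scales, such a network has accuracy at most $1/|K|$.*

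On the Heisenberg group, for example, $p^{(1-\varepsilon)p}$ neurons leave the accuracy at most $1/p$ with probability tending to one. The results of this subsection are proved in Appendix C.

### 4.4 Proof Sketch

**Step 1: A Race Between Blocks.** After a change of time and scale, the sphere constraint disappears and the Fourier blocks decouple. The selected block is one that blows up first.

**Step 2: Speed of a Block.** The inverse blow-up time is at most the root mean square of the three operator norms. A second-order equation shows that an aligned rank-one spike nearly attains this bound, whatever the dimension of the surrounding noise.

**Step 3: Gaussian Tails.** A block of dimension $n$ therefore reaches speed $s+O(1)$ with probability $e^{-nu}$, where $u=3s^2/2$. All competitors stay below that level with probability about $e^{-\zeta(u)}$. Balancing the two costs gives (1).

**Step 4: Voting.** A neuron that detects $b$ prefers $gh$ to $ghb$ on average. Averaging over Galois conjugates shows that the normalized margin is at least $n^{-1/2}/\log_2N$ in every group. Hence $\tilde O(n_{\max})$ such neurons vote correctly.

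> **Takeaway for Two-Stage Training.** Up to a factor $\tilde O(\sqrt N)$, the critical width is the number of neurons needed before the least visible element of $G$ is detected. Many small irreps can make this number exponential.

## 5 Learning Every Finite Group in Rounds

In Stage I, no neuron responds to what the others have learned. The softmax provides such feedback once the logits are large. We use it by adding neurons in rounds, as in boosting (Friedman, 2001).

**Training Algorithm.** We maintain a frozen network $f$, initially zero. Let $L(g,h)$ be the set of labels with maximal logit $f(g,h)_k$. While some $L(g,h)$ has more than one element, we perform the following round.

1. *Train.* Draw $M$ fresh neurons with equal scales and logits $f'$. Run Stage I on
$$
\sum_{g,h}\Big[-f'(g,h)_{gh}+\frac1{|L(g,h)|}\sum_{k\in L(g,h)}f'(g,h)_k\Big].\tag{4}
$$
This is the linearization of $\mathscr R$ at the logits $\lambda f$, in the limit $\lambda\to\infty$.
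2. *Prune.* Look for $g,h$ and $k\in L(g,h)$ such that $f'(g,h)_k\ge f'(g,h)_{gh}$ and some new neuron has $z_m(k)\ne z_m(gh)$. Delete all new neurons with $z_m(k)\ne z_m(gh)$ from $f'$. Repeat until there is no such triple.
3. *Rescale.* Replace $f$ by $\lambda f+f'$, with $\lambda$ so large that no label outside $L(g,h)$ becomes maximal.

The procedure uses only the table and the weights. In the first round, (4) is $\mathscr R_{\sf ap}$. The output is again a network of the form in §2.

**Theorem 5.1.** *Let $G$ be any finite group and let $M\ge Cn_{\max}\log^{11}N$. With probability at least $1-1/N$, the procedure stops after at most $\log_2N$ rounds with perfect accuracy. In particular, $O(\sqrt N\log^{12}N)$ neurons in total, including the deleted ones, suffice for every group of order $N$.*

The proof is in Appendix D.

**Mechanistic Interpretation.** After each round the network multiplies correctly in a quotient $G/K$. The next risk assigns zero energy to all irreps of $G/K$, which removes them from the race. Training thus descends a chain of normal subgroups. The final network has $\tilde O(N^{3/2})$ parameters for a table with $N^2$ entries.

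## 6 Conclusion

The dimensions of the irreps govern which of them gradient flow selects, and through this the width of two-stage training. That width can be exponential, while training in rounds always needs only $\tilde O(\sqrt N)$ neurons.

Several questions remain. When $u_G(n)$ is bounded, parts (i) and (ii) of Theorem 4.2 give only $\pi_\rho\ge e^{-O(n)}$, so we do not know whether $W(S_d)$ is polynomial in $d$. All our results concern the full table and Stage I run to convergence. They do not bound the training time, and the lower bounds do not cover early stopping or a large output scale.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.
- Arora, S., Cohen, N., and Hazan, E. (2018). On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*.
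- Bandeira, A. S., Kunisky, D., Mixon, D. G., and Zeng, X. (2022). On the concentration of Gaussian Cayley matrices. arXiv:2212.00066.
- Chughtai, B., Chan, L., and Nanda, N. (2023). A toy model of universality: Reverse engineering how networks learn group operations. *ICML*.
- Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Ann. Statist.* 29, 1189–1232.
- He, J., Wang, L., Chen, S., and Yang, Z. (2026a). On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849.
- He, J., Wang, L., Zhang, F., Chen, S., and Yang, Z. (2026b). Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.
- Kunin, D., et al. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. arXiv:2506.06489.
- Kunin, D., Kymn, C. J., Acosta, F., Marchetti, G. L., and Miolane, N. (2026). A group-theoretic perspective on neural path integration. arXiv:2612.09372.
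- Lee, J. D., et al. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 311–337.
- Marchetti, G. L., Kunin, D., Myers, A., Acosta, F., and Miolane, N. (2026). Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655.
- McCracken, G., et al. (2025). Uncovering a universal abstract algorithm for modular addition in neural networks. arXiv:2505.18266.
- Morwani, D., Edelman, B. L., Oncescu, C.-A., Zhao, R., and Kakade, S. (2024). Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*.
- Nanda, N., Chan, L., Lieberum, T., Smith, J., and Steinhardt, J. (2023). Progress measures for grokking via mechanistic interpretability. *ICLR*.
- Serre, J.-P. (1977). *Linear Representations of Finite Groups*. Springer.
- Wu, W., Jaburi, L., Drori, J., and Gross, J. (2025). Towards a unified and verified understanding of group-operation networks. *ICLR*.
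- Yarotsky, D., Golikov, E., and Gusev, Y. (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.

## Appendix A. The Flow as a Race Between Blocks

Fix a normal subgroup $K\ne\{e\}$ and consider (4) with $L(g,h)=ghK$. The case $K=G$ is $\mathscr R_{\sf ap}$. Call $\rho$ *active* if $K\not\subseteq\ker\rho$.

Let $P_K$ average a function over the cosets of $K$. Since $z-P_Kz$ has sum zero, the terms $x(g)^2$ and $y(h)^2$ cancel in (4). A neuron therefore contributes $-(2a/M)\,\Omega$, where
$$
\Omega=\langle x*y,\,z-P_Kz\rangle=\frac1N\sum_{\rho\text{ active}}n_\rho\operatorname{Re}\operatorname{tr}(Z_\rho^*X_\rho Y_\rho)
$$
and $(X_\rho,Y_\rho,Z_\rho)=(\hat x[\rho],\hat y[\rho],\hat z[\rho])$ is the *block* of $\rho$. Because $\Omega$ is trilinear, the projected flow is, after rescaling time,
$$
\dot\Theta=\nabla\Omega(\Theta)-\Omega(\Theta)\,\Theta .\tag{5}
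$$
By (2), the unconstrained flow $\dot\Theta=\nabla\Omega$ fixes the inactive blocks. On each active block it reads
$$
\dot X=ZY^*,\qquad\dot Y=X^*Z,\qquad\dot Z=XY.\tag{6}
$$
Differentiation shows that (6) conserves
$$
H_1=YY^*-X^*X,\qquad H_2=ZZ^*-XX^*.
$$
Under (5) these satisfy $\dot H_i=-2\Omega H_i$.

The *speed* $\Lambda(X,Y,Z)$ is the reciprocal of the maximal forward existence time of (6). It is positively homogeneous of degree one.

An *atom* of $\rho$ is a neuron whose only nonzero block is $\sqrt{N/n_\rho}\,(v_1v_2^*,\,v_2v_3^*,\,v_1v_3^*)$, for unit vectors $v_i\in\mathbb K^r$. By (2), its weights are given by (3).

**Lemma A.1.** *Almost surely, (5) converges to an atom of an active irrep $\check\rho$, and the initial block of $\check\rho$ has maximal speed among the active blocks. Given $\check\rho$, the atom has the law obtained from independent uniform $v_i$. Active irreps with the same $(\mathbb K,r)$ are equally likely.*

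Taking $K=G$ gives Proposition 4.1.

*Proof.* We use two standard facts about the gradient ascent flow of an analytic function on a compact analytic manifold. Every trajectory converges to a critical point (Absil et al., 2005). The initial points whose limit has a positive Hessian eigenvalue form a null set (He et al., 2026b, following Lee et al., 2019). Let $\omega$ be the energy of the limit.

**Step 1: The limit has positive energy.** Suppose $\omega\le0$. Then $\Omega\le\omega$ along the trajectory. Almost surely $H_1(0)\ne0$ in an active block, and $\|H_1(t)\|\ge e^{-2\omega t}\|H_1(0)\|$. Boundedness forces $\omega=0$, and this block is nonzero in the limit.

At such a limit $\nabla\Omega=0$. The Euclidean Hessian is nonzero, since an active block is nonzero. It has trace zero by trilinearity. It annihilates the three normal directions: for example, it maps $(x,0,0)$ to $(0,\nabla_y\Omega,\nabla_z\Omega)=0$. So it has a tangent eigenvector with positive eigenvalue. As $\nabla\Omega=0$, the same holds for the Riemannian Hessian, and this case has probability zero.

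**Step 2: The limit is an atom.** If $\omega>0$, the inactive blocks vanish and each active block satisfies
$$
ZY^*=\omega X,\qquad X^*Z=\omega Y,\qquad XY=\omega Z.
$$
Hence $\omega X^*X=X^*ZY^*=\omega YY^*$ and $(X^*X)^2=X^*XYY^*=\omega^2X^*X$. Write $X^*X=\omega^2\sum_jv_{2j}v_{2j}^*$ with orthonormal $v_{2j}$. The families $v_{1j}=Xv_{2j}/\omega$ and $v_{3j}=Y^*v_{2j}/\omega$ are orthonormal, and
$$
(X,Y,Z)=\omega\sum_j(v_{1j}v_{2j}^*,\ v_{2j}v_{3j}^*,\ v_{1j}v_{3j}^*).
$$
Collecting all blocks, the limit is $\sum_jc_j\Theta^j$ for orthogonal atoms $\Theta^j$, with $c_j\Omega(\Theta^j)=\omega$. On the sphere $\sum_jc_j^2=1$ the energy is $\sum_jc_j^3\Omega(\Theta^j)$. Its second derivative at this point along any unit-speed great circle is $6\omega-3\omega>0$. So almost surely there is only one atom.

**Step 3: The winner blows up first.** Put $w(t)=\exp\int_0^t\Omega$ and $\tau(t)=\int_0^tw^{-1}$. Then
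$$
\frac{d}{d\tau}(w\Theta)=w^2\nabla\Omega(\Theta)=\nabla\Omega(w\Theta).
$$
Since $\omega>0$, we have $w\to\infty$ exponentially and $\tau(\infty)<\infty$. Every active block of $w\Theta$ solves (6) on $[0,\tau(\infty))$, and the block of $\check\rho$ diverges at $\tau(\infty)$. Its existence time is therefore minimal.

**Step 4: Symmetry.** Let $U_1,U_2,U_3$ be unitary over $\mathbb K$. The map $(X,Y,Z)\mapsto(U_1XU_2^*,U_2YU_3^*,U_1ZU_3^*)$ on one block preserves $\Omega$, the metric and the initial law. It sends $v_i$ to $U_iv_i$, so averaging over the $U_i$ gives the conditional law. Exchanging two active blocks with the same $(\mathbb K,r)$ is also such a symmetry. ∎

## Appendix B. Proof of Theorem 4.2: The Selection Law

### B.1 Dimension-Free Bounds on the Speed

Let $E=e_1e_1^*$, and let $R=\big((\|X\|^2+\|Y\|^2+\|Z\|^2)/3\big)^{1/2}$.

**Lemma B.1.** *(i) $\Lambda\le R$.*

*(ii) If $X,Y,Z$ are each within $\Delta$ of $sE$ in operator norm, and $0<\Delta\le s/10$, then $\Lambda\ge s-5\Delta$.*

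*Proof.* (i) Along (6), for almost every $\tau$,
$$
\frac{d}{d\tau}R^2\le2\|X\|\|Y\|\|Z\|\le2R^3 .
$$
So $\dot R\le R^2$, and the solution exists up to time $1/R(0)$.

(ii) By homogeneity take $s=1$ and $\Delta=\varepsilon\le1/10$. Initially, any product of two of $X,Y,Z$ and their adjoints is within $2.1\varepsilon$ of $E$. Hence $\|H_1\|+\|H_2\|\le9\varepsilon$ and $\|\dot X(0)-X(0)\|\le4\varepsilon$. Differentiating (6) gives a closed equation for $X$:
$$
\ddot X=XYY^*+ZZ^*X=2XX^*X+XH_1+H_2X.
$$

Let $\alpha=\|X\|$ and $F(\alpha)=2\alpha^3-9\varepsilon\alpha$. For any time $\tau_0$, take top singular vectors $v,v'$ of $X(\tau_0)$ and put $\phi(\tau)=\operatorname{Re}(v^*X(\tau)v')$. Then
$$
\phi\le\alpha,\qquad\phi(\tau_0)=\alpha(\tau_0),\qquad\ddot\phi(\tau_0)\ge F(\alpha(\tau_0)).\tag{7}
$$
For $\tau_0=0$ we also have $\phi(0)\ge1-\varepsilon$ and $\dot\phi(0)\ge1-5\varepsilon$.

We compare $\alpha$ with
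$$
\psi(\tau)=\frac{1-\varepsilon}{1-(1-5\varepsilon)\tau}.
$$
It satisfies $\psi(0)=1-\varepsilon$ and $\dot\psi(0)<1-5\varepsilon$. Since $\psi\ge1-\varepsilon$,
$$
F(\psi)-\ddot\psi\ \ge\ \psi\,\big[2(1-\varepsilon)^2-2(1-5\varepsilon)^2-9\varepsilon\big]>0 .
$$
Thus $\alpha-\psi$ starts nonnegative and exceeds its initial value for small $\tau>0$. If it later vanished, it would have a positive local maximum at some $\tau_0>0$. By (7), $\phi-\psi$ would have a local maximum there too. But $F$ is increasing on $[0.9,\infty)$, so at $\tau_0$ we have $\ddot\phi\ge F(\alpha)>F(\psi)>\ddot\psi$, a contradiction. Hence $\alpha\ge\psi$ while both exist, and the solution blows up by time $1/(1-5\varepsilon)$. ∎

If a neuron starts near an atom of an active $\rho$, Lemma B.1 makes that block strictly the fastest. So every active irrep is selected with positive probability.

### B.2 Probabilities in the Race

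Now let $K=G$. For $S\subseteq\mathcal I$, write
$$
\zeta_S(u)=\sum_{\rho\in S}e^{-n_\rho u},\qquad u^+=(\sqrt u+90)^2 .
$$

**Lemma B.2.** *There is an absolute $N_0$ such that for $N\ge N_0$, $0\le u\le\log N$, $S\subseteq\mathcal I$ and $\rho\in\mathcal I$,*
$$
\mathbb P(\check\rho\in S)\le\zeta_S(u)+e^{-\zeta(u^+)}+\varepsilon_N,\qquad
\pi_\rho\ge e^{-n_\rho u^+-\zeta(u)}-\varepsilon_N,\tag{8}
$$
*where $\varepsilon_N=6\exp(-cN/\log^2N)$.*

*Proof.* Generate the initialization by normalizing three independent $\mathcal N(0,I/N)$ vectors. By (2), their blocks before normalization are independent, and the real coordinates in the block of $\rho$ are independent $\mathcal N(0,1/n_\rho)$ variables.

Put $s=\sqrt{2u/3}$. Call such a Gaussian block *slow* if $R\le s+6$. Call it *fast* if each of its three matrices is within $6$ of $(s+70)E$.

**Step 1: One block.** Write $n=n_\rho$ and $\beta=\dim_{\mathbb R}\mathbb K$. A standard real Gaussian $r\times r$ matrix has expected norm at most $2\sqrt r$. Splitting $X$ into its $\beta$ real components gives $\mathbb E\|X\|\le2\beta\sqrt{r/n}\le4$. The Gaussian Poincaré inequality then gives $\mathbb E\|X\|^2\le17$, so $\mathbb ER<5$.

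As a function of standard Gaussian coordinates, $R$ is $(3n)^{-1/2}$-Lipschitz. By Gaussian concentration,
$$
\mathbb P(\text{not slow})\le e^{-3n(s+1)^2/2}\le\tfrac12e^{-nu}.
$$
Concentration also shows that the symmetric set $\mathcal B=\{\|X\|,\|Y\|,\|Z\|\le6\}$ has probability at least $1-3e^{-2}\ge1/2$. Translating a symmetric set by $h$ multiplies its standard Gaussian measure by at least $e^{-|h|^2/2}$, by Jensen's inequality. The fast event is a translate of $\mathcal B$, so
$$
\mathbb P(\text{fast})\ge\tfrac12e^{-3n(s+70)^2/2}\ge e^{-nu^+}.
$$

**Step 2: Normalization.** Outside an event of probability $\varepsilon_N$, the three normalizing factors lie within $1/\log N$ of $1$. Choose $N_0$ so that $s+76\le\log N$. After normalization, a slow block has speed at most $s+7$ by Lemma B.1(i). The matrices of a fast block are within $7$ of $(s+70)E$, so its speed is at least $s+35$ by Lemma B.1(ii). By Lemma A.1, a slow block cannot be selected when some block is fast.

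**Step 3: All blocks.** Apart from the exceptional event, $\check\rho\in S$ implies that some block in $S$ is not slow, or that no block is fast. A union bound and independence give the first inequality.

Conversely, apart from the same event, $\rho$ is selected if it is fast and all other blocks in $\mathcal I$ are slow. Since $1-\xi/2\ge e^{-\xi}$ for $\xi\in[0,1]$, this has probability at least $e^{-n_\rho u^+-\zeta(u)}$. ∎

### B.3 Assembly

*Proof of Theorem 4.2.* There are finitely many groups of bounded order, and all their $\pi_\rho$ are positive. We may therefore assume that $N$ is large. From $\zeta(v)\le Ne^{-v}$ we get $u\le\log N$. Since $n\le2\sqrt N$, the term $\varepsilon_N$ is negligible compared with $e^{-Cn\log N}$.

(i) The second bound in (8) and $\zeta(u)\le n$ give $\pi_\rho\ge\frac12e^{-nu^+-n}$. Also $u^+=u+O(1+\sqrt u)$.

(ii) The claim is trivial for bounded $u$. For large $u$ we have $\zeta(u)=n$. Choose $v$ with $v^+=u-\log u$, so that $u-C\sqrt u\le v\le u$. All dimensions are at least one, hence $\zeta(v^+)\ge u\,\zeta(u)=nu$. The first bound in (8) at level $v$ gives
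$$
\pi_\rho\le e^{-nv}+e^{-nu}+\varepsilon_N\le3e^{-nv}.
$$

(iii) The nontrivial linear characters yield at least $(|G/G'|-1)/2$ irreps of dimension at most two. So $\zeta(1^+)\ge c(|G/G'|-1)$. Apply (8) at level $1$ with $S=\{\rho\in\mathcal I:n_\rho\ge n\}$. ∎

## Appendix C. Proofs of the Width Bounds

### C.1 A Margin Bound for Every Group

Let $\chi_\rho$ be the real character of $\rho$, so that $\chi_\rho(e)=n_\rho$. For $j$ coprime to $N$, the function $g\mapsto\chi_\rho(g^j)$ is the character of an irrep with the same kernel and the same $(\mathbb K,r)$. Indeed, Galois conjugation preserves the degree, kernel and Frobenius–Schur indicator of a complex irreducible character. By Lemma A.1, these *Galois conjugates* of $\rho$ are equally likely to be selected.

**Lemma C.1.** *If $b\notin\ker\rho$, then the average of $1-\chi_\rho(b^j)/n_\rho$ over $j\in(\mathbb Z/N)^\times$ is at least $1/(2\log_2N)$.*

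*Proof.* The normal closure of $b$ is generated by at most $\log_2N$ conjugates of $b$, because each new generator at least doubles the subgroup. Its fixed space is $G$-invariant and proper, hence zero. The fixed spaces of the conjugates all have the same codimension, which is therefore at least $n_\rho/\log_2N$.

So $\rho(b)$ has at least $n_\rho/\log_2N$ eigenvalues $\lambda\ne1$. If $\lambda$ has order $o\ge2$, the average of $\lambda^j$ is $\mu(o)/\varphi(o)\le1/2$, where $\mu$ and $\varphi$ are the functions of Möbius and Euler. Summing over the eigenvalues proves the claim. ∎

Fix $g,h,b\in G$. The *vote* of a converged neuron is
$$
V=N^{3/2}\big(z(gh)-z(ghb)\big)\big(x(g)+y(h)\big)^2 .
$$
It vanishes if $b\in\ker\check\rho$. The next lemma holds for every $K$ in Appendix A.

**Lemma C.2.** *Let $S$ be a nonempty set of active irreps, closed under Galois conjugation, with $b\notin\ker\rho$ for all $\rho\in S$. Put $\kappa=\mathbb E[n_{\check\rho}^{-1/2}\mid\check\rho\in S]$. Let $\ell\ge2$ and $m\ge C\ell^4\kappa^{-2}\log^2N$. Then $m$ independent neurons, each conditioned on $\check\rho\in S$, have positive total vote with probability at least $1-e^{-\ell}$.*

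*Proof.* Condition on $\check\rho=\rho$, write $n=n_\rho$, and use (3). The term $z(k)x(g)^2$ is odd in $v_3$, and $z(k)y(h)^2$ is odd in $v_1$. Both have mean zero. Using $\mathbb Ev_iv_i^\top=I/n$ three times gives
$$
N^{3/2}\,\mathbb E[x(g)y(h)z(k)]=n^{-3/2}\chi_\rho\big((gh)^{-1}k\big).
$$
Hence $\mathbb E[V\mid\check\rho=\rho]=2n^{-1/2}(1-\chi_\rho(b)/n)$. Averaging over Galois conjugates with Lemma C.1 gives
$$
\bar V:=\mathbb E[V\mid\check\rho\in S]\ge\kappa/\log_2N .
$$

Given $\rho$, each of $\sqrt Nx(g)$, $\sqrt Ny(h)$ and $\sqrt Nz(k)$ is distributed as $\sqrt n$ times a coordinate of a uniform unit vector. Its $L^\ell$ norm is at most $C\sqrt\ell$. Hölder's inequality gives $\|V\|_{L^\ell}\le C\ell^{3/2}$. Symmetrization and Khintchine's inequality then give
$$
\Big\|\sum_{i=1}^m(V_i-\bar V)\Big\|_{L^\ell}\le C\ell^2\sqrt m .
$$
By Markov's inequality, the total vote is nonpositive with probability at most $\big(C\ell^2/(\bar V\sqrt m)\big)^\ell\le e^{-\ell}$. ∎

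### C.2 Proof of Theorem 4.3

**Step 1: Necessity.** If no neuron detects $b$, the labels $gh$ and $ghb$ have equal logits for any scales. So the success probability is at most $Mq_*$, and $W(G)\ge1/(2q_*)$.

**Step 2: Sufficiency.** Let $S_b=\{\rho:b\notin\ker\rho\}$ and $\gamma(b)=\sum_{\rho\in S_b}\pi_\rho n_\rho^{-1/2}$. Suppose that
$$
M\ge C\log^6N\cdot\max_{b\ne e}\frac{q(b)}{\gamma(b)^2}.\tag{9}
$$
Since $\gamma(b)\le q(b)$, we have $Mq(b)\ge C\log^6N$. By a Chernoff bound, at least $Mq(b)/2$ neurons fall in $S_b$, except with probability $N^{-6}$. Condition on which neurons do, and apply Lemma C.2 with $\ell=6\log N$ and $\kappa=\gamma(b)/q(b)$. A union bound over $(g,h,b)$ gives perfect accuracy with probability at least $1-2N^{-3}\ge3/4$. Part (i) follows from $\gamma(b)\ge q(b)n_{\max}^{-1/2}$.

**Step 3: Parts (ii) and (iii).** Every $b\ne e$ is detected by some $\rho$ with $n_\rho\le D$. Some $b$ is detected only by irreps with $n_\rho\ge D$, and there are fewer than $N$ of these. Theorem 4.2 with $n=D$ therefore gives
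$$
e^{-Du-CD(1+\sqrt u)}\le q_*\le Ne^{-Du+CD(1+\sqrt u)}.
$$
Together with (i), this proves (ii). For (iii), use (9) and $q(b)/\gamma(b)^2\le D/\pi_\rho^2$, where $\rho$ detects $b$ and $n_\rho\le D$.

**Step 4: Part (iv).** The upper bound follows from (ii), as does the lower bound when $u$ exceeds a large constant. For bounded $u$, Theorem 4.2(iii) and $|G/G'|\ge D/4$ give
$$
q_*\le\mathbb P(n_{\check\rho}\ge D)\le CNe^{-cD},
$$
and (i) gives the lower bound. If $G$ is metabelian, then $G'$ is an Abelian subgroup. Every complex irrep then has degree at most $|G/G'|$, so $D\le2|G/G'|$. ∎

### C.3 Proofs of Corollaries 3.1 and 4.4

**Abelian groups.** There are $t\le N/2$ real characters, so
$$
\zeta(u)=(t-1)e^{-u}+\tfrac12(N-t)e^{-2u}.
$$
Both $u_G(1)$ and $u_G(2)$ equal $\log\max(t,\sqrt N)+O(1)$, and Theorem 4.2 gives the probabilities. Every $b\ne e$ is detected by at least $N/4$ irreps. A nontrivial square is detected only by conjugate pairs. Hence $q_*=N^{1+o(1)}/\max(t^2,N)$, and Theorem 4.3(i) applies with $n_{\max}=2$.

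**Simple groups.** Every nontrivial irrep is faithful, so $q_*=1$. Apply Theorem 4.3(i). For $\mathbb Z_p$ we have $n_{\max}\le2$.

**Symmetric groups.** For $d\ge5$, every irrep of $S_d$ other than the trivial and sign representations has dimension at least $d-1$, and $D=d-1$. There are at most $2^{d-1}$ irreps, so $\zeta(1)\le e^{-1}+(2/e)^{d-1}\le1$. Thus $u_G(D)\le1$, and Theorem 4.3(iii) applies.

**Frobenius groups.** The group $C_p\rtimes C_k$ is metabelian, with $k$ linear characters and $(p-1)/k$ characters of degree $k$. So $D\in\{k,2k\}$ and $\zeta(u)\le ke^{-u}+pe^{-ku}$, which gives $u_G(D)\le1+(\log p)/k$. By Theorem 4.3(iv), $\log(NW)\asymp k+\log p$.

**General linear groups.** For odd $p$, the group $\mathrm{GL}_2(\mathbb F_p)$ has $p-1$ linear characters. It has fewer than $p^2$ others, of degrees $p-1$, $p$ and $p+1$. So $p-1\le D\le2(p+1)$, and $u_G(D)\le1$ for large $p$. Apply Theorem 4.3(iv).

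**Heisenberg groups.** For odd $p$, there are $(p^2-1)/2$ irreps of dimension $2$, which are trivial on the center, and $(p-1)/2$ faithful irreps of dimension $2p$. So $D=2p$ and $u_G(D)=\frac12\log p+O(1)$. Apply Theorem 4.3(ii).

**Extraspecial groups.** The group $2_-^{1+2k}$ has $N/2$ real linear characters and one faithful quaternionic irrep, of real dimension $D=\sqrt{2N}$. So $u_G(D)=\frac12\log N+O(1)$. Apply Theorem 4.3(ii).

**All groups.** We have $u_G(D)\le\log(N/D)$ and $D\le2\sqrt N$. For large $N$ this gives $Du_G(D)\le\sqrt N\log N$. The error term in Theorem 4.3(ii) is $O(\sqrt{N\log N})$. ∎

### C.4 Proof of Proposition 4.5

With probability at least $1-Mq(b)$, the flow of $\mathscr R_{\sf ap}$ sends every neuron to an atom whose kernel contains $K$. Fix such an initialization. In this proof $\Omega$ is the energy of $\mathscr R_{\sf ap}$, and constants may depend on $G$ and $M$.

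After rescaling time by $2a/M$, the exact flow is
$$
\dot\Theta_m=\nabla\Omega(\Theta_m)-\Omega(\Theta_m)\Theta_m+a\,\mathcal E_m(\Theta_1,\dots,\Theta_M;a),
$$
where $\mathcal E_m$ is bounded in $C^1$ uniformly for $a\le1$. This holds because the softmax of logits of size $O(a)$ differs from the uniform distribution by $a$ times a smooth function.

Put $\Theta_m^\perp=(I-P_K)\Theta_m$ and $\eta=\max_m|\Theta_m^\perp|$. When $\eta=0$, the logits and the softmax depend only on cosets of $K$, and so do the gradients of both risks. Hence $|(I-P_K)\mathcal E_m|\le C\eta$. Since the blocks decouple, we also have $(I-P_K)\nabla\Omega(\Theta_m)=\nabla\Omega(\Theta_m^\perp)=O(\eta^2)$.

By Sard's theorem, $\Omega$ on the product of spheres has a regular value $\omega_0>0$ smaller than the energy of every atom. For small $a$, the energy of a neuron strictly increases whenever it equals $\omega_0$. So the region where $\Omega(\Theta_m)\ge\omega_0$ for all $m$ is forward invariant. In this region,
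$$
\dot\eta\le(-\omega_0+C\eta+Ca)\,\eta
$$
almost everywhere.

At some finite time, the flow with $a=0$ has all energies above $\omega_0$ and $C\eta<\omega_0/3$. By continuous dependence, the same holds for all small $a$. If also $Ca<\omega_0/3$, then $\eta\to0$ from that time on.

At a limit point, the logits depend only on $(gK,hK)$, whatever the scales. Given these cosets, the product of a uniform pair is uniform on $ghK$. So any prediction from the logits is correct with probability at most $1/|K|$. ∎

## Appendix D. Proof of Theorem 5.1: Learning in Rounds

We show by induction that $L(g,h)=ghK$ for a normal subgroup $K$, and that each round replaces $K$ by a proper subgroup. Initially $K=G$. Suppose the claim holds with $K\ne\{e\}$, and condition on the earlier rounds. Lemma A.1 then applies to the new neurons. By (3), almost surely
$$
z_m(gh)=z_m(ghb)\iff b\in\ker\check\rho_m\qquad\text{for all }m,g,h,b.\tag{10}
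$$

**Step 1: Large sets of neurons vote correctly.** For a subgroup $H\subseteq K$ that is normal in $G$, and for $b\in K\setminus H$, let
$$
S(H,b)=\{\rho:H\subseteq\ker\rho,\ b\notin\ker\rho\}.
$$
This set consists of active irreps and is closed under Galois conjugation. Put
$$
\ell=(5+\log_2N)\log N,\qquad M_0=C\ell^4n_{\max}\log^2N.
$$
Every subgroup has at most $\log_2N$ generators, so there are at most $N^{3+\log_2N}$ tuples $(H,b,g,h)$. For each tuple, condition on which new neurons fall in $S(H,b)$ and apply Lemma C.2. With probability at least $1-N^{-2}$, the following holds for all tuples at once: if at least $M_0$ new neurons fall in $S(H,b)$, then their total vote for $gh$ against $ghb$ is positive.

**Step 2: Some neuron survives pruning.** Write each label used for a deletion as $k=ghb$ with $b\in K$. Let $H$ be the normal closure of the elements $b$ used so far. By (10), the remaining new neurons are exactly those with $H\subseteq\ker\check\rho_m$.

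The next deletion uses some $b\notin H$ and removes exactly the neurons in $S(H,b)$. Their total vote is nonpositive, since all other remaining neurons vote zero. By Step 1 there are fewer than $M_0$ of them. Each deletion at least doubles $H$, so fewer than $M_0\log_2N$ neurons are removed in all. This is less than $M$.

**Step 3: The subgroup shrinks.** Let $K_1$ be the intersection of $K$ with the kernels of the survivors. It is normal in $G$. It is a proper subgroup of $K$ because every survivor is active.

If $b\in K_1$, the labels $gh$ and $ghb$ tie under $f'$. If $b\in K\setminus K_1$, some survivor detects $b$, and since pruning has stopped, $f'(g,h)_{ghb}<f'(g,h)_{gh}$. After rescaling, the set of maximal labels is therefore $ghK_1$.

The order of $K$ at least halves in each round. After at most $\log_2N$ rounds we reach $K=\{e\}$, which is perfect accuracy. The total failure probability is at most $N^{-2}\log_2N\le1/N$. The bound on the number of neurons follows from $n_{\max}\le2\sqrt N$. ∎
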